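# Sharp Error Bounds for Hybrid Quantile–Expectile Regression with an Arbitrary Fixed Penalty under Heavy-Tailed Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Smoothed hybrid quantile–expectile regression (SHQER) mixes a smoothed check loss with the expectile loss, which receives weight $\gamma$. Its Lasso version has been reported to attain the quantile-regression rate $R_0=\sqrt{q\log p/n}$ for $q$-sparse coefficients under finite variance. We study the best worst-case $L_2$ error, at confidence $1-\delta$, of a global minimizer of the SHQER loss plus any nonrandom, nonnegative, lower semicontinuous penalty. Covariates are sub-exponential and well conditioned, and errors have a regular density and a bounded conditional moment of order $r>1$. We take $p$ large, $q\le p^{1/3}$, $q\log^2p\le n\le p$ and $1/p\le\delta\le1/20$. With $T=(n/\delta)^{1/r}\sqrt q\log p/n$, the best error has order $R_0+\gamma T$ when $\gamma T$ is below a small constant, and order $T$ when $\gamma T$ is above a large constant. The Lasso attains both orders. The lower bound needs no convexity, separability or symmetry of the penalty. When $2^q\ge n/\gamma$, the lower bound in terms of $T$ also holds if an oracle chooses the penalty level. Under finite variance, the rate $R_0$ is attainable if and only if $\gamma\lesssim\sqrt{\delta/\log p}$, so the reported guarantee fails for every fixed $\gamma>0$. Clipping the expectile score restores it.

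## 1. Introduction

Sparse regression is often applied to responses that are skewed or heavy-tailed, and the loss function then matters as much as the penalty. Quantile regression (Koenker and Bassett, 1978) has a bounded score. Its $L_1$-penalized version estimates a $q$-sparse vector in dimension $p$ at the rate $\sqrt{q\log p/n}$ without moment conditions on the errors (Belloni and Chernozhukov, 2011). Convolution smoothing preserves this rate (Fernandes et al., 2021; Tan et al., 2022). Expectile regression (Newey and Powell, 1987) can be more efficient under light tails, but its score is unbounded.

Atanane, Mkhadri and Oualkacha (2025) proposed a convex combination of the two losses. Atanane, Mkhadri and Oualkacha (2026), hereafter AMO, added smoothing and a penalty to obtain SHQER. Their Theorem 2 gives the quantile-regression rate for the Lasso version, with probability $1-1/p$, under sub-exponential covariates and finite error variance. They leave open the theory for other penalties and the choice of the mixing weight $\gamma$. We ask how large $\gamma$ can be before the protection given by the check loss is lost, and whether a better penalty or better tuning can postpone that point.

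For the squared loss, the effect of heavy tails is partly understood. Catoni (2012) and Lecué and Mendelson (2016) show that the sample mean and least squares can have deviations polynomial in $1/\delta$. We borrow from them the device of a rare, large error. Han and Wellner (2019) give moment conditions under which the Lasso keeps its usual rate. Kuchibhotla and Chakrabortty (2022) prove Lasso upper bounds with a second term similar to our $T$. Agiropoulos (2026) contrasts bounded and unbounded scores under infinite variance when $p$ is proportional to $n$. The standard remedy is to clip the score (Sun et al., 2020; Sasai, 2023; Man et al., 2024).

The closest lower bounds for penalized estimators restrict the form of the penalty. Zhang et al. (2017) treat coordinate-separable penalties on correlated designs. Bellec (2018) treats convex penalties, and Celentano and Montanari (2022) treat symmetric convex penalties in the proportional regime. Pathak and Ma (2024) treat the oracle-tuned Lasso on ill-conditioned designs. To our knowledge, no earlier result identifies the cost of heavy-tailed errors in sparse regression over all penalties, even for the squared loss.

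A lower bound of this kind cannot come from a testing argument, because other estimators do better on the same data. We instead couple many data sets, each with a different true coefficient. Near these coefficients, each empirical loss is approximately a common function plus a linear tilt that favors the wrong ones. The penalty cancels when two optimality inequalities are added, so it can succeed on only a small fraction of the data sets.

Our contributions are as follows. They hold under Assumptions 1–3 and in the range (3.1), which are stated below together with the rates $R_0$ and $T$.

(i) For $\gamma T\ge R_0$, we prove a lower bound for every nonrandom penalty, kernel and bandwidth. It permits an oracle choice among $2^q$ specifications, or over all penalty levels when $2^q\ge n/\gamma$.

(ii) We prove a matching upper bound for the Lasso, with no lower limit on the bandwidth. This determines the best error, except when $\gamma T$ lies between two constants. Across that window the error rises from order $1$ to order $T$.

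(iii) We find the order of the largest $\gamma$ compatible with the rate $R_0$, and deduce that Theorem 2 of AMO does not hold as stated.

(iv) We show that a clipped hybrid loss attains $R_0$ for every $\gamma$ under finite variance.

Section 2 defines the estimators, Section 3 states the results, and Section 4 works out special cases. Section 5 concludes, and the Appendix contains the proofs.

**Notations:** We write $L=\log p$, $s\wedge t=\min(s,t)$ and $\tau_{\min}=\tau\wedge(1-\tau)$. The first basis vector is $\mathbf e_1$. For a vector $\sigma$ and an index set $H$, $\sigma_H$ agrees with $\sigma$ on $H$ and vanishes elsewhere. Positive constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on the parameters $(\tau,r,K)$ introduced below.

## 2. Methodology

Section 2.1 recalls the loss, and Section 2.2 describes the procedures covered by the lower bound.

### 2.1 The smoothed hybrid loss

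We observe $n$ independent copies of $(x,y)$, where
$$y=x^\top\beta^*+\varepsilon .$$
The first coordinate of $x\in\mathbb R^p$ equals one, and $\beta^*$ has at most $q\geq1$ nonzero entries. Fix $\tau\in(0,1)$ and put
$$\rho_\tau(s)=s(\tau-1\{s<0\}),\qquad \ell_\tau(s)=|\tau-1\{s<0\}|\,s^2,\qquad \psi_\tau=\ell_\tau'.$$
For a probability density $k$ with finite first moment and a bandwidth $h\ge0$, let $\rho_{\tau,h}(s)=\int\rho_\tau(s-ht)k(t)\,dt$. A penalized SHQER estimator is a measurable choice of a global minimizer of
$$\frac1n\sum_{i=1}^n\big\{(1-\gamma)\rho_{\tau,h}+\gamma\ell_\tau\big\}(y_i-x_i^\top\beta)+P(\beta).\tag{2.1}$$
Its error is taken to be infinite if no minimizer exists.

### 2.2 Arbitrary penalties and oracle tuning

A *penalty* is any nonrandom, lower semicontinuous function $P:\mathbb R^p\to[0,\infty]$ that is not identically infinite. Examples include the Lasso, the Elastic Net, SLOPE, SCAD, MCP, the $L_0$ penalty and closed constraints. A penalty may depend on $n,p,q,\delta$ and on the law of $(x,\varepsilon)$.

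A *candidate* is a triple $(\varphi,\gamma',P)$, where $\varphi:\mathbb R\to\mathbb R$ is a nonrandom $1$-Lipschitz function, $\gamma'\in(0,1]$, and $P$ is a penalty. Its objective at level $\lambda>0$ is
$$\frac1n\sum_{i=1}^n(\varphi+\gamma'\ell_\tau)(y_i-x_i^\top\beta)+\lambda P(\beta).\tag{2.2}$$
The choice $\varphi=(1-\gamma')\rho_{\tau,h}$ covers every kernel and bandwidth.

Given a list of candidates and a set of levels, let $\widehat{\mathcal B}$ be the set of all global minimizers of all the resulting objectives. A lower bound on $\inf_{\beta\in\widehat{\mathcal B}}\|\beta-\beta^*\|_2$ applies to every rule that selects among these fits. This includes cross-validation and an oracle that knows $\beta^*$.

## 3. Statistical Theory

Section 3.1 gives the assumptions and a least favorable distribution. Section 3.2 states the lower bound, and Section 3.3 states the matching upper bound.

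Fix $r>1$ and $K\ge K_0(\tau,r)$, where $K_0\ge1$ is sufficiently large. Throughout,
$$p\ge p_0(\tau,r,K),\qquad q\le p^{1/3},\qquad q\log^2p\le n\le p,\qquad 1/p\le\delta\le1/20,\tag{3.1}$$
with $p_0$ sufficiently large. Define
$$R_0=\sqrt{\frac{q\log p}{n}},\qquad M=\Big(\frac n\delta\Big)^{1/r},\qquad T=\frac{M\sqrt q\,\log p}{n}.$$
Note that $R_0\le L^{-1/2}$.

### 3.1 A least favorable distribution

**Assumption 1.** The eigenvalues of $\Sigma=\mathbb E(xx^\top)$ lie in $[1/K,K]$, and $\mathbb E\exp(|x^\top u|/K)\le2$ for all unit vectors $u$.

**Assumption 2.** Almost surely, $\varepsilon$ has a $K$-Lipschitz conditional density $f(\cdot\mid x)$ with $f(0\mid x)\ge1/K$.

**Assumption 3.** Almost surely, $\mathbb E(|\varepsilon|^r\mid x)\le K$ and
$$\mathbb E\big[(1-\gamma)(\tau-1\{\varepsilon<0\})+\gamma\psi_\tau(\varepsilon)\mid x\big]=0 .$$

Let $\mathcal P_\gamma$ be the class of laws of $(x,\varepsilon)$ satisfying these assumptions. For $r=2$, they are the design, density and moment conditions of AMO, with a single constant $K$.

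We now construct one such law, $\mathbb Q$. Put $N=1600q$ and $x=\mathbf e_1+\tilde x$, where $\tilde x$ is supported on $\{2,\dots,p\}$ and has one of two equally likely types.

- In a *Gaussian row*, its $p-1$ coordinates are independent standard normal variables.
- In a *spike row*, $\tilde x=L\sigma_H$, where $H$ is a uniformly random $N$-subset of $\{2,\dots,p\}$ and $\sigma$ is an independent vector of independent uniform signs.

Independently of $x$ and its type, let
$$\varepsilon=\mu+Z+MB,\qquad Z\sim\mathcal N(0,1),\qquad B\sim\mathrm{Bernoulli}(\pi),\qquad \pi=4\delta/n,$$
with $\mu$, $Z$ and $B$ independent.

**Proposition 1.** *The law of $\mu$ can be chosen, on a finite set depending only on $\tau$, so that $\mathbb P(\varepsilon<0)=\tau$ and $\mathbb E\psi_\tau(\varepsilon)=0$. Then $\mathbb Q\in\mathcal P_\gamma$ for every $\gamma\in[0,1]$.*

Under $\mathbb Q$, the conditional $\tau$-quantile and $\tau$-expectile both equal $x^\top\beta^*$. All values of $\gamma$ therefore have the same target.

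### 3.2 Lower bound for arbitrary penalties

**Theorem 1 (Lower bound).** *There are constants $c_0,C_0>0$, depending only on $\tau$, with the following property. Let $\gamma\in(0,1]$ satisfy $\gamma T\ge R_0$, and set*
$$\Theta=\begin{cases}\gamma T,&\gamma T<C_0,\\ T,&\gamma T\ge C_0.\end{cases}$$
*Consider any $J$ candidates $(\varphi_j,\gamma_j,P_j)$ with all $\gamma_j\ge\gamma$. Suppose that either*

*(a) $J\le2^q$ and $\lambda=1$, or*

*(b) $J\le2^q\gamma/n$ and $\lambda$ ranges over $(0,\infty)$.*

*Then there is a $q$-sparse $\beta^*$ such that, under $\mathbb Q$,*
$$\mathbb P\Big(\inf_{\beta\in\widehat{\mathcal B}}\|\beta-\beta^*\|_2\ge c_0\Theta\Big)\ge\frac{5\delta}4 .$$

A single fixed penalty is the case $J=1$ of (a), which is available for every $q\ge1$. Case (b) covers entire regularization paths.

**Remark 1.** Theorem 1 does not cover local minimizers, or penalties with arbitrary data-dependent weights such as the adaptive Lasso. Some restriction on data dependence is necessary, since any estimator minimizes (2.1) when $P$ constrains $\beta$ to equal that estimator.

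### 3.3 $L_1$-penalized estimators and the exact rate

The upper bounds use a condition on the smoothing.

**Assumption 4.** The kernel is symmetric, $\int t^2k(t)\,dt\le K$, and $0\le h\le R_0^{1/2}$.

**Theorem 2 (Upper bound).** *There are constants $c_1,C_1,C>0$ such that the following holds under Assumptions 1–4. Take $P=\lambda\|\cdot\|_1$ with $\lambda=C_1(R_0+\gamma T)/\sqrt q$. Let $\varrho=C(R_0+\gamma T)$ if $\gamma T\le c_1$, and $\varrho=C(R_0+\gamma T)/\gamma$ otherwise. With probability at least $1-\delta$, every minimizer of (2.1) satisfies*
$$\|\widehat\beta-\beta^*\|_2\le\varrho,\qquad\|\widehat\beta-\beta^*\|_1\le8\sqrt q\,\varrho .$$

Let $\mathfrak R(\gamma)$ be the infimum of the radii $\varrho$ for which some nonrandom $(k,h,P)$ gives a penalized SHQER estimator with
$$\mathbb P(\|\widehat\beta-\beta^*\|_2>\varrho)\le\delta$$
for all laws in $\mathcal P_\gamma$ and all $q$-sparse $\beta^*$.

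**Theorem 3 (Exact rate).** *For $\gamma\in[0,1]$,*
$$\mathfrak R(\gamma)\asymp\begin{cases}R_0+\gamma T,&\gamma T\le c_1,\\ T,&\gamma T\ge C_0.\end{cases}$$
*For every $\gamma>0$ one has $R_0+\gamma T\lesssim\mathfrak R(\gamma)\lesssim(R_0+\gamma T)/\gamma$. Moreover, no estimator of any kind has a uniform error of smaller order than $R_0$ at confidence $1-\delta$.*

The two regimes can be understood informally as follows. One error of size $M$ pulls on $q$ coordinates with a force of order $\gamma T$. At distance $\theta$ from $\beta^*$, the other observations resist with a force of order $(\theta\wedge1)+\gamma\theta$. The check loss supplies the first term, which saturates. Once the pull exceeds a constant, only the quadratic part resists, and $\gamma$ cancels.

Theorem 3 shows that penalized SHQER can attain the rate $R_0$ if and only if
$$\gamma\lesssim\frac{R_0}{T}=\sqrt{\frac n{\log p}}\Big(\frac\delta n\Big)^{1/r}.\tag{3.2}$$
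This restriction comes from the loss. Following Sun et al. (2020) and Man et al. (2024), define
$$\ell_{\tau,A}(s)=\int_0^s\psi_\tau\big(\max(-A,\,t\wedge A)\big)\,dt .$$

**Proposition 2.** *Suppose Assumptions 1–4 hold, and put $\bar r=r\wedge2$ and $R_1=R_0+\gamma R_0^{2-2/\bar r}$. In (2.1), replace $\ell_\tau$ by $\ell_{\tau,A}$ with $A=R_0^{-2/\bar r}$, and take $P=C_1R_1q^{-1/2}\|\cdot\|_1$. With probability at least $1-1/p$, every minimizer satisfies $\|\widehat\beta-\beta^*\|_2\le CR_1$. For $r\ge2$, this is the optimal order $R_0$ for every $\gamma\in[0,1]$.*

## 4. Illustrations

### 4.1 Finite variance

For $r=2$ we have $T=\sqrt{q/(n\delta)}\,\log p$, and (3.2) becomes $\gamma\lesssim\sqrt{\delta/\log p}$. Theorem 3 gives the following orders. In the second row, the constants depend on $\gamma$.

| $\delta$ | Mixing weight | Best error $\mathfrak R(\gamma)$ |
|---|---|---|
| $1/20$ | $\gamma\le(\log p)^{-1/2}$ | $R_0$ |
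| $1/20$ | fixed $\gamma>0$ | $R_0\sqrt{\log p}$ |
| $1/p$ | $\gamma\le(p\log p)^{-1/2}$ | $R_0$ |
| $1/p$ | $(p\log p)^{-1/2}\le\gamma\le c_1/T$ | $\gamma\sqrt{qp/n}\,\log p$ |
| $1/p$ | $\gamma\ge C_0/T$ | $\sqrt{qp/n}\,\log p$ |

The last row contains every fixed $\gamma>0$, and its error diverges. This contradicts Theorem 2 of AMO, whose proof takes $\lambda\asymp\sqrt{\log p/n}$ and concludes an error of order $R_0$ with probability $1-1/p$. The gap is in their Lemma 2, which applies Bernstein's inequality as though the hybrid score were bounded.

Their proof also uses a condition that forces $\gamma\lesssim R_0$. This does not rescue the bound, since $\gamma\asymp R_0$ gives an error of order at least $R_0T$, and $T\ge\log p$ here. Nor does their empirical restricted eigenvalue condition help. The argument for (A.12) shows that it holds under $\mathbb Q$, on cones of width $O(\sqrt q)$, with probability at least $1-p^{-2}$. The failure in Theorem 1 has probability at least $5/(4p)$.

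### 4.2 Higher moments and data-driven tuning

Take $\delta=1/p$ and $p\asymp n^b$ with $b\geq1$. By (3.2), a fixed $\gamma>0$ is compatible with the rate $R_0$ exactly when $r>2(1+b)$. No finite number of moments suffices when $\log p/\log n\to\infty$.

AMO use four positive weights, $\gamma\in\{0.1,0.5,0.9,1\}$, with the Lasso and three Elastic Net penalties. These form 16 candidates. Once $2^q\ge160n$, Theorem 1(b) with $\gamma=0.1$ applies to every rule for choosing among them and selecting $\lambda$. It does not apply to a rule that may also select $\gamma=0$.

## 5. Conclusion

In the range (3.1), the Lasso is optimal up to constants among all fixed penalties for the hybrid loss, whenever $\gamma T\le c_1$ or $\gamma T\ge C_0$. The check loss reduces the effect of a large error by the factor $\gamma$ in the first regime. In the second, the worst-case error has the same order as that of pure expectile regression. Under finite variance, retaining the quantile-regression rate with a fixed penalty requires either a vanishing mixing weight or a modified loss.

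We have not located the transition inside $c_1<\gamma T<C_0$. Lower bounds for the $L_1$ error and for adaptively weighted penalties also remain open.

## Appendix

Limits are taken as $p\to\infty$, uniformly over (3.1). In particular, $n\ge L^2\to\infty$.

### A.1 Proof of Proposition 1

Let $m(t)=\big(\mathbb P(t+Z<0)-\tau,\ \mathbb E\psi_\tau(t+Z)\big)$. This tends to $(-\tau,+\infty)$ as $t\to+\infty$, and to $(1-\tau,-\infty)$ as $t\to-\infty$.

Fix a point of this curve with positive first coordinate. Mix it with $m(t)$, for large $t$, in the proportion that cancels the first coordinate. The weight of $m(t)$ has a positive limit, so the convex hull of the curve contains a point $(0,s)$ with $s>0$. Symmetrically, it contains such a point with $s<0$. The curve also has points on both sides of the vertical axis. Hence the origin is interior to the convex hull of finitely many points $m(t_l)$, chosen in terms of $\tau$ only.

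Adding $MB$ to $t_l+Z$ moves each of these points by at most $\pi+2\pi M$. This tends to zero, because $\pi M=4(\delta/n)^{1-1/r}$. The origin therefore remains in the convex hull, and the corresponding weights define $\mu$.

Since $\mu$ is bounded and $\pi M^r=4$, Assumption 3 holds. The density of $\varepsilon$ is a mixture of unit-variance normal densities, with mass $1-\pi$ on bounded means. This gives Assumption 2.

The matrix $\Sigma$ is diagonal, with entries $1$ and $\frac12\{1+NL^2/(p-1)\}$. These lie in $[1/2,1]$ for large $p$. For a spike row and a unit vector $u$, Maclaurin's inequality and $\cosh t\le1+t^2e^{|t|}/2$ give
$$\mathbb Ee^{\tilde x^\top u/2}=\mathbb E\prod_{l\in H}\cosh\frac{Lu_l}2\le\Big(\frac1{p-1}\sum_{l=2}^p\cosh\frac{Lu_l}2\Big)^N\le\exp\Big(\frac{NL^2\sqrt p}{8(p-1)}\Big)\le2 .$$
For a Gaussian row, the same expectation is at most $e^{1/8}$. Thus $\mathbb Ee^{|x^\top u|/2}\le8$, and Jensen's inequality gives $\mathbb Ee^{|x^\top u|/6}\le2$. ∎

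### A.2 Proof of Theorem 1

In this proof, $C$ depends only on $\tau$. We choose a small constant $a\in(0,1)$, depending only on $\tau$, in Step 4. The constants $C$ do not depend on $a$. Set
$$C_0=1/a,\qquad c_0=a/8,\qquad\theta=a\Theta,\qquad\eta=\theta\wedge\theta^2 .$$
For $\gamma'\in[\gamma,1]$, write $\Gamma=\gamma'T\theta$. We have
$$\theta L\sqrt q\le aM\frac{qL^2}n\le aM,\qquad\gamma'M\ge\sqrt{n/L}\ge\sqrt L,\qquad\eta(1+\gamma'\theta)\le2a\Gamma.\tag{A.1}$$
The first bound follows from $\theta\le aT$, and the second from $\gamma T\ge R_0$. It suffices to check the third for $\gamma'=\gamma$. If $\theta=a\gamma T$, its left side is at most $2\theta^2=2a\Gamma$. If $\theta=aT$, then $\gamma\theta\ge1$, and its left side is at most $2\gamma\theta^2=2a\Gamma$.

Every loss $\mathcal C=\varphi+\gamma'\ell_\tau$ satisfies
$$|\mathcal C(u+t)-\mathcal C(u)|\le|t|\,(1+2\gamma'|u|+\gamma'|t|).\tag{A.2}$$
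The event that $\widehat{\mathcal B}$ meets a given closed ball is a projection of a Borel set, so it is measurable after completion.

**Step 1: coupling.** Draw a uniformly random $q$-subset $S$ of $\{2,\dots,p\}$ and a vector $\sigma$ of independent uniform signs. Put $v_S=\sigma_S/\sqrt q$ and $\beta^*=\theta v_S$. Independently, draw $n$ pairs $(x_i,\varepsilon_i)$ from $\mathbb Q$.

Let $\mathcal E$ be the event that exactly one $B_i$ equals one, that the corresponding row is a spike row, and that its spikes avoid $S$. For large $p$,
$$\mathbb P(\mathcal E)\ge\tfrac12n\pi(1-\pi)^{n-1}\Big(1-\frac{Nq}{p-1}\Big)\ge1.58\,\delta .$$
We will show that, given $\mathcal E$, the set $\widehat{\mathcal B}$ contains a point within $\theta/8$ of $\beta^*$ with probability at most $0.13$. Since $0.87\times1.58>5/4$, averaging over $\beta^*$ will prove the theorem. The objectives are symmetric in the observations, so we may assume that the large error is in row 1.

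We realize this conditional law through a *reference data set*. Draw a uniformly random $(N+q)$-subset $U$ of $\{2,\dots,p\}$, and signs $\sigma$. Put
$$x_1=\mathbf e_1+L\sigma_U,\qquad\varepsilon_1=\mu_1+Z_1+M.$$
For $i\ge2$, independently draw $x_i$ from the design and put $\varepsilon_i=\mu_i+Z_i$. The reference residuals are $u_i(\beta)=\varepsilon_i-x_i^\top\beta$.

For every $q$-subset $S$ of $U$, construct a data set with true coefficient $\theta v_S$ as follows.

- In row 1, use the covariate $x_1-L\sigma_S$ and the error $\varepsilon_1$.
- In the other spike rows, keep $(x_i,\varepsilon_i)$.
- In a Gaussian row, put $z_i=x_i^\top v_S$, $\omega=\sqrt{1+\theta^2}$, and
$$z_i'=\frac{z_i+\theta Z_i}\omega,\qquad Z_i'=\frac{Z_i-\theta z_i}\omega .$$
Use the covariate $x_i+(z_i'-z_i)v_S$ and the error $\mu_i+Z_i'$.

The last operation rotates a standard normal pair, so it preserves the law of the row. If $S$ is uniform among the $q$-subsets of $U$, the true coefficient and the data therefore have exactly the required conditional law.

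Let $u_i^S(\beta)$ be the residuals in data set $S$, and put $D_i=u_i^S(\beta)-u_i(\beta)$. Using $Z_i'+\theta z_i'=\omega Z_i$, we find
$$D_i=\begin{cases}L\sqrt q\;v_S^\top\beta,&i=1,\\ \theta\,x_i^\top v_S,&\text{other spike rows},\\ (\omega-1)Z_i-(z_i'-z_i)\,v_S^\top\beta,&\text{Gaussian rows}.\end{cases}$$
Now $\omega-1\le\theta^2/\omega\le\eta$ and $\theta/\omega\le1$. Hence, for $\|\beta\|_2\le2\theta$,
$$|D_i|\le3\eta(|Z_i|+|z_i|)\quad\text{in Gaussian rows}.\tag{A.3}$$
For small $\theta$, moving the truth by $\theta$ thus changes these residuals only by order $\theta^2$.

**Step 2: regularity events.** Write $\|w\|_n^2=n^{-1}\sum_{i\ge2}w_i^2$ and $X\beta=(x_i^\top\beta)_{i\ge2}$. Let $\beta_j^\circ$ minimize $P_j$ on the ball $\|\beta\|_2\le2\theta$. These points exist by lower semicontinuity and are nonrandom. Let $\Omega$ be the event
$$|\varepsilon_1-M|\le aM,\qquad\|Z\|_n\le2,\qquad\max_{j\le J}\|X\beta_j^\circ\|_n\le C\theta .$$
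The first two conditions have probability tending to one. For the third, the intercept contributes at most $2\theta$. The Gaussian rows are handled by $\mathbb P(\chi_n^2>12n)\le2^{n/2}e^{-3n}$ and a union bound over $J\le2^n$ points.

For the spike rows, consider the Gram matrix of the vectors $\tilde x_i$. Its diagonal entries equal $NL^2\le1600n$. The sum of its squared off-diagonal entries has expectation at most $n^2L^4N^2/(p-1)=o(n^2)$. Its operator norm is therefore at most $1601n$ with probability tending to one. We conclude that $\mathbb P(\Omega)\ge0.99$.

Let $\Omega_S$ be the event
$$\|Xv_S\|_n\le10,\qquad V_S:=\frac1n\sum_{i\ge2,\ \text{spike}}|x_i^\top v_S|(1+|\varepsilon_i|)\le CL\sqrt q\,\frac qp .$$
We have $\mathbb E(x_i^\top v_S)^2\le1$. In a spike row, $\mathbb E|x_i^\top v_S|\le L\sqrt q\,N/(p-1)$. Markov's inequality gives $\mathbb P(\Omega_S)\ge0.98$ for uniformly random $S$.

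**Step 3: comparison of the losses.** Fix a candidate $(\varphi,\gamma',P)$, and define
$$F(\beta)=\frac1n\sum_i\mathcal C(u_i(\beta)),\qquad F_S(\beta)=\frac1n\sum_i\mathcal C(u_i^S(\beta)).$$
We claim that on $\Omega\cap\Omega_S$, for all $\|\beta\|_2\le2\theta$,
$$\big|F_S(\beta)-F(\beta)-2\tau\gamma'T\,v_S^\top\beta\big|\le Ca\Gamma+C\eta\gamma'\|u(\beta)\|_n.\tag{A.4}$$

*Row 1.* We have $\|x_1\|_2\le CL\sqrt q$. By (A.1), both $u_1$ and $u_1^S$ lie within $CaM$ of $M$, so they are positive for small $a$. Thus
$$\ell_\tau(u_1^S)-\ell_\tau(u_1)=\tau D_1(2u_1+D_1)=2\tau MD_1+O(aM|D_1|).$$
The function $\varphi$ contributes at most $|D_1|$, which is at most $a\gamma'M|D_1|$ for large $p$. This row therefore contributes $2\tau\gamma'Tv_S^\top\beta+O(a\Gamma)$ to $F_S-F$.

*Other spike rows.* Here $|u_i|+|D_i|\le|\varepsilon_i|+C\theta L\sqrt q$. By (A.1) and (A.2), their contribution is at most
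$$C\theta V_S(1+\gamma'\theta L\sqrt q)\le C\Gamma\Big(\frac{qn}{p\gamma'M}+\frac{q^2L^2}p\Big)\le C\Gamma\big(p^{-1/6}L^{1/2}+p^{-1/3}L^2\big).$$
This is at most $a\Gamma$ for large $p$.

*Gaussian rows.* By (A.2), (A.3) and the Cauchy–Schwarz inequality, their contribution is at most $C\eta(1+\gamma'\theta+\gamma'\|u(\beta)\|_n)$. The last inequality in (A.1) completes the proof of (A.4).

**Step 4: residuals at an accurate minimizer.** Call $S$ *successful* if $\Omega\cap\Omega_S$ holds and some objective in the list, computed on data set $S$, has a global minimizer $\beta$ with $\|\beta-\theta v_S\|_2\le\theta/8$. For each successful $S$, choose one such candidate, level and minimizer. Call that minimizer its *witness*.

A witness lies in the ball of radius $2\theta$, so $P(\beta^\circ)\le P(\beta)$. Its optimality then implies
$$F_S(\beta)\le F_S(\beta^\circ).$$
Put $w=\|u^S(\beta)\|_n$ and $w_\circ=\|u^S(\beta^\circ)\|_n$. Step 2 and (A.3) give $\|u^S-u\|_n\le C\theta$ throughout the ball, and hence $w_\circ\le C(1+\theta)$. By (A.1) and (A.2), the contribution of row 1 to $F_S$ varies by at most $C\Gamma$ over the ball. Since $\varphi$ is $1$-Lipschitz, it follows that
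$$\gamma'\tau_{\min}w^2\le\gamma'w_\circ^2+w+w_\circ+C\Gamma .$$
Multiplying by $\gamma'$ and solving the quadratic inequality in $\gamma'w$ gives
$$\gamma'\|u(\beta)\|_n\le C\big(1+\gamma'\theta+\sqrt{\gamma'\Gamma}\big).\tag{A.5}$$
Also, $\eta\sqrt{\gamma'\Gamma}\le\sqrt{\eta\gamma'\theta\,\Gamma}\le\sqrt{2a}\,\Gamma$. At any point satisfying (A.5), the right side of (A.4) is therefore at most $C\sqrt a\,\Gamma$. Choose $a$ small enough that this is at most $\tau\Gamma/8$.

Note that (A.5) involves only the reference residuals. For a given candidate, we may thus apply (A.4) for one successful set at the witness of any other.

**Step 5: cancellation of the penalty.** Suppose that $S$ and $S'$ are successful with the same candidate, and that $|S\cap S'|\le q/2$. Denote their witnesses by $\beta,\beta'$ and their levels by $\lambda,\lambda'$. Since $v_S^\top v_{S'}\le1/2$,
$$v_S^\top\beta\ge7\theta/8,\qquad v_S^\top\beta'\le5\theta/8 .$$
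The same holds with the roles reversed. Put $\Delta_F=F(\beta')-F(\beta)$ and $\Delta_P=P(\beta')-P(\beta)$, both of which are finite. Optimality of each witness against the other, combined with (A.4), yields
$$\Delta_F+\lambda\Delta_P\ge\tau\Gamma/4,\qquad-\Delta_F-\lambda'\Delta_P\ge\tau\Gamma/4.\tag{A.6}$$
If $\lambda=\lambda'$, adding these inequalities gives a contradiction. For general levels, use the first inequality when $\Delta_P\le0$ and the second when $\Delta_P\ge0$. This gives
$$|\Delta_F|\ge\tau\Gamma/4.\tag{A.7}$$

**Step 6: counting.** In case (a), group the successful sets by candidate. There are at most $2^q$ groups. By (A.6), any two sets in a group share more than $q/2$ elements.

In case (b), subdivide these groups according to the value of $F$ at the witness. The row 1 term of $F$ varies by at most $C\Gamma$ over the ball. The remaining terms sum to within $\|u\|_n+\gamma'\|u\|_n^2$ of $\frac{n-1}n\varphi(0)$. By (A.5) and $\gamma'\theta^2\le\Gamma$, the values of $F$ at the witnesses lie in an interval of length at most $C(\Gamma+1/\gamma')$.

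Cover this interval by disjoint half-open intervals of length $\tau\Gamma/4$. Since $\gamma'\Gamma\ge a\gamma(\gamma T)^2\ge a\gamma R_0^2$, the number needed is at most
$$C+\frac{Cn}{a\gamma qL}\le\frac n\gamma$$
for large $p$. There are again at most $2^q$ groups. By (A.7), any two sets in a group again share more than $q/2$ elements.

Lemma 3, with $m=1601q$, shows that each group contains at most a fraction $20^{-q}$ of the $q$-subsets of $U$. The successful fraction is therefore at most $10^{-q}\le0.1$. Adding the probabilities of $\Omega^c$ and $\Omega_S^c$ gives the bound $0.13$ required in Step 1. ∎

### A.3 Proof of Theorem 2 and Proposition 2

For $A\in[1,\infty]$, let $\mathcal C_A=(1-\gamma)\rho_{\tau,h}+\gamma\ell_{\tau,A}$, with right derivative $\Psi_A$. The case $A=\infty$ is SHQER. Define
$$G_A(e,t)=\mathcal C_A(e-t)-\mathcal C_A(e)+t\Psi_A(e)\ge0,$$
$$W=\frac1n\sum_i\Psi_A(\varepsilon_i)x_i,\qquad\mathcal G(\Delta)=\frac1n\sum_iG_A(\varepsilon_i,x_i^\top\Delta).$$

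**The score.** For finite $b\ge1$, let $\xi=\Psi_b(\varepsilon)$. Then
$$|\xi|\le1+2\gamma b,\qquad\mathbb E(\xi^2\mid x)\le C(1+\gamma^2b^{2-\bar r}),\qquad|\mathbb E(\xi\mid x)|\le C(h^2+\gamma b^{1-r}).$$
To obtain the last bound, compare $\xi$ with the score in Assumption 3. Smoothing changes the conditional mean by at most $\frac12Kh^2\int t^2k(t)\,dt$, by symmetry of $k$ and Assumption 2. Clipping changes it by at most $2\gamma Kb^{1-r}$.

Put $\overline W=\mathbb E(\xi x)$ and
$$\Lambda(b)=R_0(1+\gamma b^{1-\bar r/2})+\gamma b\sqrt q\,L/n+\gamma b^{1-r}.$$
By Lemma 1 and $h^2\le R_0$, with probability at least $1-p^{-2}$,
$$\sqrt q\,\Big\|\frac1n\sum_i\Psi_b(\varepsilon_i)x_i-\overline W\Big\|_\infty+\|\overline W\|_2\le C\Lambda(b).\tag{A.8}$$

For Theorem 2, take $b=(2K)^{1/r}M$. With probability at least $1-\delta/2$, all $|\varepsilon_i|\le b$, and then $\Psi_\infty(\varepsilon_i)=\Psi_b(\varepsilon_i)$. Since $b^r\ge n$, we have $\Lambda(b)\le C(R_0+\gamma T)$.

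For Proposition 2, take $b=A$. Since $R_0=A^{-\bar r/2}$ and $\sqrt qL/n\le R_0^2$, we have $\Lambda(A)\le CR_1$.

In both cases, a sufficiently large $C_1$ ensures, on these events, that the coefficient $\lambda$ of the $L_1$ norm satisfies
$$\|W-\overline W\|_\infty\le\lambda/4,\qquad\|\overline W\|_2\le\sqrt q\lambda,\qquad R_0\le\sqrt q\lambda .$$
Sparsity gives $\|\beta^*+\Delta\|_1-\|\beta^*\|_1\ge\|\Delta\|_1-2\sqrt q\|\Delta\|_2$. The penalized objective at $\beta^*+\Delta$ therefore exceeds its value at $\beta^*$ by at least
$$\mathcal G(\Delta)+\tfrac34\lambda\|\Delta\|_1-3\sqrt q\lambda\|\Delta\|_2.\tag{A.9}$$

**The curvature.** Assumption 1 bounds $\mathbb E(x^\top u)^2$ below and $\mathbb E(x^\top u)^4$ above for unit vectors $u$. The Paley–Zygmund inequality gives
$$\mathbb E\{(x^\top u)^2\wedge|x^\top u|\}\ge c.\tag{A.10}$$
Let $\mathcal S_\varrho=\{\Delta:\|\Delta\|_2=\varrho,\ \|\Delta\|_1\le8\sqrt q\varrho\}$.

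First suppose $\varrho\le1$. Since $\mathcal C_A-\mathcal C_1$ is convex, $G_A\ge G_1$. The function $G_1(e,\cdot)$ is $2$-Lipschitz and vanishes at zero. The convex function $g(t)=\mathbb E\{G_1(\varepsilon,t)\mid x\}$ satisfies $g(0)=g'(0)=0$ and
$$g''(t)\ge(1-\gamma)\int k(s)f(t+hs\mid x)\,ds+2\gamma\tau_{\min}\mathbb P(|\varepsilon-t|<1\mid x).$$
By Assumption 2 and $h\to0$, this is at least $c$ for $|t|\le1/(4K^2)$. Thus $g(t)\ge c(t^2\wedge|t|)$. Lemma 2 and (A.10) show that, with probability at least $1-p^{-2}$,
$$\inf_{\mathcal S_\varrho}\mathcal G\ge c\varrho^2-CR_0\varrho.\tag{A.11}$$

Next, let $A=\infty$ and let $\varrho>0$ be arbitrary. Apply Lemma 2 to the $2\varrho$-Lipschitz function $t^2\wedge\varrho|t|$. By (A.10) and $R_0\to0$, with probability at least $1-p^{-2}$,
$$\inf_{\Delta\in\mathcal S_\varrho}\frac1n\sum_i(x_i^\top\Delta)^2\ge c\varrho^2-CR_0\varrho^2\ge c\varrho^2/2.\tag{A.12}$$
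Since $G_\infty(e,t)\ge\gamma\tau_{\min}t^2$, it follows that $\inf_{\mathcal S_\varrho}\mathcal G\ge c\gamma\varrho^2$.

**Localization.** Consider the convex body $\{\|\Delta\|_2\le\varrho,\ \|\Delta\|_1\le8\sqrt q\varrho\}$. On the part of its boundary where $\|\Delta\|_1=8\sqrt q\varrho$, expression (A.9) is positive because $\mathcal G\ge0$. The rest of the boundary lies in $\mathcal S_\varrho$.

For a large constant $C_2$, (A.11) makes (A.9) positive on $\mathcal S_\varrho$ when $\varrho=C_2\sqrt q\lambda\le1$. This condition holds in Theorem 2 when $\gamma T\le c_1$ and $c_1$ is small. It also holds in Proposition 2, because $R_1\to0$. In the remaining case of Theorem 2, (A.12) gives positivity with $\varrho=C_2\sqrt q\lambda/\gamma$.

By convexity, minimizers exist and all of them lie in $\beta^*$ plus this body. The failure probability is at most $\delta/2+2p^{-2}\le\delta$ for Theorem 2, and at most $2p^{-2}\le1/p$ for Proposition 2. ∎

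### A.4 Proof of Theorem 3

We first prove the classical lower bound $R_0$. Take Gaussian rows only, and an independent error $\varepsilon\sim\mathcal N(b,1)$ with $b$ chosen to satisfy Assumption 3. This $b$ lies between its values for $\gamma=0$ and $\gamma=1$. It is therefore bounded, and the law belongs to $\mathcal P_\gamma$.

By Lemma 3, a greedy selection gives at least $\{(p-1)/(4q)\}^{q/2}\ge p^{q/4}$ subsets of $\{2,\dots,p\}$ of size $q$, with pairwise intersections at most $q/2$. Scale their indicator vectors to have norm $R_0/4$. Their mutual distances are at least $R_0/4$, and the Kullback–Leibler divergences between the corresponding samples are at most $qL/16$. By Fano's inequality, every estimator has error at least $R_0/8$, for one of these coefficients, with probability at least
$$1-\frac{qL/16+\log2}{qL/4}\ge\frac12 .$$
This proves the last assertion, and the lower bound when $\gamma T\le R_0$.

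When $\gamma T\ge R_0$, Proposition 1 and Theorem 1(a) with $J=1$ give $\mathfrak R(\gamma)\ge c_0\Theta\geq c_0\gamma T$. The upper bounds follow from Theorem 2, where we may take $c_1<C_0$. For $\gamma T\ge C_0\geq 1$, use $(R_0+\gamma T)/\gamma\le2T$. ∎

### A.5 Auxiliary lemmas

**Lemma 1.** *Under Assumption 1, let $(x_i,\xi_i)$ be independent and identically distributed, with $|\xi|\le b$ and $\mathbb E(\xi^2\mid x)\le s^2$. With probability at least $1-p^{-2}$,*
$$\Big\|\frac1n\sum_i\xi_ix_i-\mathbb E(\xi x)\Big\|_\infty\le C\big(s\sqrt{L/n}+bL/n\big).$$

*Proof.* For each coordinate $x^{(l)}$ and each integer $m\ge2$, we have $\mathbb E|\xi x^{(l)}|^m\le2\,m!\,K^ms^2b^{m-2}$. Apply Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10) and a union bound over coordinates and signs. ∎

**Lemma 2.** *Under Assumption 1, let $\phi$ be measurable, with $\phi(e,\cdot)$ being $b$-Lipschitz and $\phi(e,0)=0$. For each $R>0$, with probability at least $1-p^{-2}$,*
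$$Y:=\sup_{\|\Delta\|_1\le R}\Big|\frac1n\sum_i\phi(\varepsilon_i,x_i^\top\Delta)-\mathbb E\phi(\varepsilon,x^\top\Delta)\Big|\le CbR\sqrt{L/n}.$$

*Proof.* Let $\zeta_i$ be independent uniform signs. Inside the expectation of a convex increasing function, symmetrization costs a factor $2$, and contraction costs a factor $2b$ (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12). Hence, for $0<tbR\le c$,
$$\mathbb Ee^{tnY}\le\mathbb E\exp\Big(4tbR\Big\|\sum_i\zeta_ix_i\Big\|_\infty\Big)\le2p\exp(Cnt^2b^2R^2).$$
The last step uses Assumption 1. Take $tbR=\sqrt{L/n}$, which tends to zero, and apply Markov's inequality. ∎

**Lemma 3.** *Let $S_0$ be a fixed $q$-subset of an $m$-element set, and let $S$ be a uniformly random $q$-subset. Then $\mathbb P(|S\cap S_0|>q/2)\le(4q/m)^{q/2}$.*

*Proof.* Put $l=\lfloor q/2\rfloor+1$. The set $S_0$ has at most $2^q$ subsets of size $l$. Each is contained in $S$ with probability at most $(q/m)^l\le(q/m)^{q/2}$. ∎
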